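# Semidefinite Optimality Conditions for Bivalent Quadratic Minimization: Sharp Bounds on the Matrix Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For quadratic minimization over $\{-1,1\}^n$, G. Li showed that positive semidefiniteness of one $n\times n$ matrix characterizes global optimality when the quadratic part is a Z-matrix and the linear part is nonpositive. We determine what it costs to go further, among sufficient optimality conditions given by a linear matrix inequality in the data and in arbitrarily many multipliers. We first take any fixed instance and a minimizer at which Li's condition fails. Certifying a fixed positive fraction of its copies in $n$ variables requires matrices of order $\Omega(n^2)$. We then consider the Z-matrix problems for which the all-ones vector stays optimal when the linear part is multiplied by $\gamma\ge1$. Li's class is the limit $\gamma=\infty$. The least order needed to certify this vector throughout the class is $\Theta(n^{3/2}+n^2/\gamma^2)$, uniformly over finite $\gamma$, and an explicit condition attains it.

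**Key words:** Bivalent quadratic optimization, Z-matrices, Linear matrix inequalities, Positive semidefinite rank.

**AMS subject classification:** 90C20, 90C22, 90C46, 68Q17

## 1 Introduction

We study the problem

$$(QP_b)\qquad \min\ f(x)=x^\top Ax+2a^\top x\quad\text{s.t.}\quad x\in\{-1,1\}^n .$$

Let $\bar x$ be feasible and put $\bar X=\operatorname{diag}\bar x$. The work of Beck and Teboulle [1], Pinar [2] and Li [3] leads to the sufficient global optimality condition

$$A-\operatorname{diag}(\bar XA\bar x+\bar Xa)\succeq0. \tag{1}$$

Li [3, Theorem 4.1] proved that (1) is also necessary when $a\le0$ and $A$ is a Z-matrix, that is, $A_{ij}\le0$ for $i\ne j$. He asked for further verifiable cases.

The restriction on $a$ is the obvious one to relax, because every Z-matrix problem reduces to a minimum cut problem [4]. The resulting flow certificates use about $n^2$ linear inequalities, whereas (1) has order $n$. This raises our question: how large must a linear matrix inequality be in order to certify more than (1) does?

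Such questions amount to bounding the positive semidefinite rank of a nonnegative matrix [5–7]. An exact description of a polytope needs order larger than its dimension [8]. That argument uses only the zero pattern of the matrix, and our main example has the zero pattern of a matrix of positive semidefinite rank at most $n$.

The closest earlier result is due to Lee, Raghavendra and Steurer [9, Theorem 1.8]. For a fixed nonnegative function of sum-of-squares degree $d+2$, they place the positive semidefinite rank of the matrix of its copies in $n$ variables between $\Omega((n/\log n)^{d/4})$ and $1+n^{1+d/2}$. At the first level beyond (1), where $d=2$, this leaves the range from $(n/\log n)^{1/2}$ to $n^2$. Recent work gives exponential and nearly exponential lower bounds for hard problems [10,11]. We know of no earlier result that determines the order, up to constants, for the problems below.

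We make three contributions.

* We prove a lower bound $c\,(n^{3/2}+\theta^2n^2)$ for certifying a fraction $\delta$ of the copies of any $k$-variable instance that violates (1) at a minimizer (Theorem 4.1). Here $\theta>0$ measures the violation, and $c$ depends only on $k$ and $\delta$.
* We show that the upper bound in [9] has the right order for every function of sum-of-squares degree four that has a zero (Corollary 4.2).
* We interpolate between Li's class and all Z-matrix problems minimized at the all-ones vector, and we find the optimal order $\Theta(n^{3/2}+n^2/\gamma^2)$ at every finite parameter $\gamma\ge 1$ (Theorem 5.1). Thus the order jumps from $n$ to at least a constant times $n^{3/2}$ as soon as Li's class is enlarged in this way, however slightly.

These are unconditional bounds on the size of matrix inequalities. They are not bounds on running time.

Section 2 defines the conditions under study. Section 3 analyses small positive semidefinite factorizations. Sections 4 and 5 apply this analysis to general instances and to Z-matrix classes, and Section 6 lists open questions.

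## 2 Preliminaries

We write $S^N$ for the real symmetric matrices of order $N$, $S^N_+$ for the positive semidefinite ones, and $P\cdot Y=\operatorname{tr}(PY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $e$, the unit vectors are $e_i$, and $E_i=e_ie_i^\top$. Let $\mathcal T$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$, where $n\ge k$. For $T\in\mathcal T$, put $v_T=(v_{T_1},\dots,v_{T_k})$.

The diagonal of $A$ only adds a constant to $f$, so we take it to be zero. Fix $\bar x$ and set

$$M=\bar X\big(A-\operatorname{diag}(\bar XA\bar x+\bar Xa)\big)\bar X .$$

The map $(A,a)\mapsto M$ is a linear bijection onto $S^n$, so we identify an instance with $M$. The feasible points are $\bar x-2\bar Xv$ with $v\in\{0,1\}^n$, and

$$f(\bar x-2\bar Xv)-f(\bar x)=4\,v^\top Mv .$$

Hence, as in [3, Theorem 3.1], $\bar x$ is a global minimizer exactly when $M$ belongs to

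$$\mathcal O_n=\{M\in S^n: v^\top Mv\ge0\ \text{ for all } v\in\{0,1\}^n\}.$$

Condition (1) reads $M\succeq0$.

**Definition 2.1.** A *test of order $N\ge1$* consists of an affine subspace $\mathcal A\subseteq S^n\times\mathbb R^p$, with $p$ arbitrary, and an affine map $L:\mathcal A\to S^N$. It *accepts* $M$ if there is $z$ with $(M,z)\in\mathcal A$ and $L(M,z)\succeq0$. It is *valid* if every accepted matrix lies in $\mathcal O_n$. It is *Z-valid* if every accepted Z-matrix lies in $\mathcal O_n$.

Scalar inequalities count as diagonal blocks of $L$, and linear equations are free. We assume no symmetry and no bound on the coefficients. The following lemma adapts the factorization theorem of [5,6].

**Lemma 2.1.** *Consider a test of order $N$.*

(i) *If it is valid, there are $P_M,Y_v\in S_+^{N+1}$ such that $P_M\cdot Y_v=v^\top Mv$ for all $v\in\{0,1\}^n$ and all $M$ in the closure of the accepted set.*

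(ii) *If it is Z-valid, there are $P_M,Y_v\in S_+^{N+1}$ and numbers $\lambda_{ij}(v)\ge0$ such that*

$$P_M\cdot Y_v=v^\top Mv+\sum_{i<j}\lambda_{ij}(v)M_{ij}$$

*for all $v\in\{0,1\}^n$ and all $M$ in the closure of the set of accepted Z-matrices.*

*Proof.* We prove (ii). For (i), omit the sign constraints.

Let $C$ be the set of $(M,z)\in\mathcal A$ with $L(M,z)\succeq0$ and $M_{ij}\le0$ for $i<j$. We may assume that $C\neq\emptyset$. Take a point $\xi_0$ in its relative interior. The kernel of $L(\xi_0)$ lies in the kernel of $L(\xi)$ for every $\xi\in C$, and hence for every $\xi\in\operatorname{aff}C$. Likewise, a sign constraint that is active at $\xi_0$ holds with equality on $\operatorname{aff}C$. Replace $\mathcal A$ by $\operatorname{aff}C$, drop those constraints, and compress $L$ to the range of $L(\xi_0)$. The set $C$ is unchanged, and Slater's condition now holds.

Since $v^\top Mv\ge0$ on $C$, Lagrangian duality gives $Y\succeq0$ and $\lambda_{ij}(v)\ge0$ such that

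$$v^\top Mv-L(M,z)\cdot Y+\sum_{i<j}\lambda_{ij}(v)M_{ij}\ge0\quad\text{on }\operatorname{aff}C .$$

The left side is affine, so it equals a constant $\tau\ge0$. Take $Y_v=Y\oplus\tau$ and $P_M=L(M,z)\oplus1$ for any $z$ with $(M,z)\in C$, padding with zeros if necessary.

Finally, compress each $P_M$ to the range of $\sum_vY_v$, which changes none of the products. Then $P_M$ stays bounded along any convergent sequence of matrices $M$, and a cluster point serves for the limit. □

## 3 Structure of Small Factorizations

This section shows that a small factorization with certain zeros behaves locally like a positive semidefinite quadratic form. The first lemma splits the ranges of the factors into pieces attached to single variables. Relations among such ranges also underlie Averkov's bounds on block size [12], and the averaging is of the kind used in the sampling lemma [13].

Let $n\ge2k$ and $m=\lfloor n/(2k)\rfloor$, and let subspaces $U_T\subseteq\mathbb R^N$, $T\in\mathcal T$, be given. For disjoint $m$-element sets $I_1,\dots,I_k,J_1,\dots,J_k\subseteq\{1,\dots,n\}$, put $J=J_1\times\dots\times J_k$. For $i\in J_l$, define

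$$U_0=\sum_{T'\in I_1\times\dots\times I_k}U_{T'},\qquad V_i=\sum_{T'\in I_1\times\dots\times(I_l\cup\{i\})\times\dots\times I_k}U_{T'},\qquad r_i=\dim V_i-\dim U_0 .$$

**Lemma 3.1.** *Choose the $2k$ sets uniformly at random, and then choose $T\in J$ uniformly. Then*

$$\mathbb E\max_l r_{T_l}\le \frac{kN}{m},\qquad \mathbb P\big(U_T\not\subseteq V_{T_1}+\dots+V_{T_k}\big)\le\frac{k^2N}{m^2}.$$

*Proof.* Condition on the sets $H_l=I_l\cup\{T_l\}$. Then $T$ is uniform on $H=H_1\times\dots\times H_k$. Choose, depending only on $H$, a basis $b_1,\dots,b_d$ of $\sum_{T'\in H}U_{T'}$ and tuples $T^\nu\in H$ with $b_\nu\in U_{T^\nu}$. Here $d\le N$.

If $T^\nu$ agrees with $T$ in no position, then $b_\nu\in U_0$. So each $r_{T_l}$ is at most the number of $\nu$ for which $T^\nu$ agrees with $T$ somewhere. This number has mean at most $kN/(m+1)$.

If $T^\nu$ agrees with $T$ in at most one position, then $b_\nu\in\sum_lV_{T_l}$. If this holds for all $\nu$, then $U_T\subseteq\sum_lV_{T_l}$. It fails for some $\nu$ with probability at most $\binom k2N/(m+1)^2$. □

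We next use Warren's theorem [14]. It implies that $m\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(11Dm/p)^p$ sign vectors in $\{-1,1\}^m$.

**Lemma 3.2.** *For each $\beta>0$ there is $\kappa(\beta)\in(0,1]$ with the following property. Let $\pi_1,\dots,\pi_m$ be polynomials of degree at most two on $\mathbb R^p$, where $1\le p\le\kappa(\beta)m$. Then, for independent uniform signs $\omega_j$,*

$$\mathbb E\sup_{\xi\in\mathbb R^p}\Big|\frac1m\sum_{j=1}^m\omega_j\mathbf 1[\pi_j(\xi)>0]\Big|\le\beta .$$

*Proof.* Choose one point $\xi$ for each vector $(\mathbf 1[\pi_j(\xi)>0])_j$ that occurs. After a small positive constant is subtracted from every $\pi_j$, these points give distinct sign vectors in $\{-1,1\}^m$. So there are at most $\Pi=(22m/p)^p$ of them. The usual maximal inequality for sums of random signs bounds the expectation by

$$\sqrt{2\ln(2\Pi)/m}\le\sqrt{2(p/m)\ln(44m/p)},$$

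which tends to zero with $p/m$. □

The following proposition is the source of all our lower bounds. Its third step uses Gaussian rank reduction (see [15]). Combining random projection with a count of sign vectors is a known device in learning theory [16].

**Proposition 3.1.** *For each $k\ge2$ and $\delta\in(0,1]$ there is $c=c(k,\delta)>0$ such that the following holds. Let*

$$0<\varepsilon\le1,\qquad 1\le N\le c\,(n^{3/2}+\varepsilon^2n^2),\qquad \mathcal F\subseteq\mathcal T,\qquad |\mathcal F|\ge\delta|\mathcal T| .$$

*Let $P_T^1,P_T^2,Y_v\in S_+^N$ be given for $T\in\mathcal F$ and $v\in\{0,1\}^n$, and put $h_T^\sigma(v)=P_T^\sigma\cdot Y_v$. Assume that:*

(a) *$h^1_T(v)=h^2_T(v)=0$ whenever $v_T=0$;*

(b) *$\mathcal C$ is a list of at most $2^{k+1}$ quadruples $(y,\alpha_1,\alpha_2,\tau)\in(\{0,1\}^k\setminus\{0\})\times\mathbb R^3$, each satisfying $\alpha_1h_T^1(v)+\alpha_2h_T^2(v)\le\tau$ whenever $T\in\mathcal F$ and $v_T=y$.*

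*Then there are $\Gamma^1,\Gamma^2\in S_+^k$ such that every quadruple in $\mathcal C$ satisfies*

$$\sum_{\sigma=1}^2(\alpha_\sigma-\varepsilon|\alpha_\sigma|)\,y^\top\Gamma^\sigma y\le\tau. \tag{2}$$

*Proof.* Put $\beta=\delta/(2^{k+4}k)$. Constants in $O(\cdot)$ depend only on $k$ and $\delta$. Since $1\le N\le2cn^2$, taking $c$ small forces $n$ to be as large as we need. In particular, $m\ge n/(4k)$.

*Step 1: good tuples.* Let $U_T$ be the range of $P_T^1+P_T^2$ if $T\in\mathcal F$, and let $U_T=\{0\}$ otherwise. Put $r=\lceil4kN/(\delta m)\rceil$. Call $T\in J$ *good* if

$$T\in\mathcal F,\qquad \max_l r_{T_l}\le r,\qquad U_T\subseteq V_{T_1}+\dots+V_{T_k}.$$

The random tuple in Lemma 3.1 is uniform on $\mathcal T$. By that lemma and Markov's inequality, it is good with probability at least $\delta-\delta/4-O(c)$, which is at least $\delta/2$ for small $c$. Fix the sets $I_l,J_l$ so that at least a fraction $\delta/2$ of $J$ is good. From now on, $v$ is supported in $J_1\cup\dots\cup J_k$.

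*Step 2: Gram matrices.* Put $R_v=Y_v^{1/2}$. By (a), the range of $R_v$ is orthogonal to $U_{T'}$ whenever $v_{T'}=0$. It is therefore orthogonal to $U_0$, and also to $V_i$ when $v_i=0$.

For each $i$ with $r_i\le r$, choose an $r\times N$ matrix $C_i$ whose rows, together with $U_0$, span $V_i$. Put $u_i(v)=C_iR_v$. Then $u_i(v)=0$ when $v_i=0$.

Let $T$ be good. The rows of $(P_T^\sigma)^{1/2}$ lie in $\sum_lV_{T_l}$. Hence there are matrices $G^\sigma_{T,l}$, independent of $v$, such that

$$(P_T^\sigma)^{1/2}R_v=\sum_{l=1}^kG_{T,l}^\sigma\,u_{T_l}(v).$$

Let $\Gamma_T^\sigma(v)\in S_+^k$ be the Gram matrix of these $k$ summands in the Frobenius inner product. The left side has squared norm $h_T^\sigma(v)$, and the summands with $v_{T_l}=0$ vanish. Thus

$$y^\top\Gamma_T^\sigma(v)\,y=h_T^\sigma(v)\qquad\text{whenever } v_T=y. \tag{3}$$

We will find a good $T$ and a vector $v$ with $v_T=e$ for which $\Gamma_T^1(v),\Gamma_T^2(v)$ satisfy all the inequalities (2).

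*Step 3: few parameters.* Fix a quadruple in $\mathcal C$. Let $T_y$ be the subtuple of $T$ at the positions where $y_l=1$, and put $d=r\sum_ly_l$. Stack the matrices $u_{T_l}(v)$ with $y_l=1$ into a matrix $W$, and put $Q=WW^\top\in S_+^d$. If one of them is undefined, put $Q=0$. The matrix $Q$ depends only on $T_y$ and $v$. For good $T$,

$$g^\sigma:=y^\top\Gamma_T^\sigma(v)\,y=\Big\|\sum_{l:\,y_l=1}G^\sigma_{T,l}u_{T_l}(v)\Big\|_F^2=F_T^\sigma\cdot Q,$$

where $F_T^\sigma\in S_+^d$ does not depend on $v$.

Let $s=\lceil36/(\beta\varepsilon^2)\rceil$, and let $\Omega$ be a $d\times s$ matrix of independent standard normal variables. Define

$$\xi=Q^{1/2}\ \text{ if } d\le s,\qquad \xi=s^{-1/2}Q^{1/2}\Omega\ \text{ if } d>s .$$

Then $\hat g^\sigma=F_T^\sigma\cdot\xi\xi^\top$ has mean $g^\sigma$ and variance at most $2\|Q^{1/2}F_T^\sigma Q^{1/2}\|_F^2/s\le2(g^\sigma)^2/s$. For each good $T$ and each $v$, Chebyshev's inequality shows that, with probability at least $1-\beta$,

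$$|\hat g^\sigma-g^\sigma|\le\tfrac\varepsilon3\,g^\sigma\qquad(\sigma=1,2). \tag{4}$$

Put $\alpha'_\sigma=\alpha_\sigma/(1+\varepsilon/3)$ if $\alpha_\sigma\ge0$, and $\alpha'_\sigma=\alpha_\sigma/(1-\varepsilon/3)$ otherwise. For good $T$, define

$$\pi_T(\xi)=\sum_\sigma\alpha'_\sigma\,F_T^\sigma\cdot\xi\xi^\top-\tau ,$$

and let $\pi_T=0$ for the other $T\in J$. If $T$ is good and (4) holds, then

$$\sum_\sigma(\alpha_\sigma-\varepsilon|\alpha_\sigma|)g^\sigma-\tau\ \le\ \pi_T(\xi)\ \le\ \sum_\sigma\alpha_\sigma g^\sigma-\tau. \tag{5}$$

Each $\pi_T$ has degree at most two in $p=d\min\{d,s\}$ variables. We have $d=O(1+c\sqrt n+c\varepsilon^2n)$ and $s=O(\varepsilon^{-2})$. If $\varepsilon^2\le n^{-1/2}$, then $p\le d^2=O(1+c^2n)$. Otherwise $p\le ds=O(\sqrt n+cn)$. In both cases $p\le\kappa(\beta)m$ once $c$ is small.

*Step 4: switching on the other coordinates.* Choose $T\in J$ uniformly, and choose $v$ uniformly among the binary vectors supported in $\bigcup_lJ_l$, with $T,v,\Omega$ independent. For $y'\in\{0,1\}^k$, put

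$$\mu(y')=\mathbb P\big(\pi_T(\xi)>0\mid v_T=y'\big).$$

By (b), (3) and the right inequality in (5), $\mu(y)\le\beta$.

Let $l$ be a position with $y_l=y'_l=0$. Let $\mathcal B$ be the event that $v_{T_b}=y'_b$ for all $b\ne l$. Then

$$\mu(y'+e_l)-\mu(y')=2\,\mathbb E\big[(2v_{T_l}-1)\,\mathbf 1[\pi_T(\xi)>0]\ \big|\ \mathcal B\big].$$

Condition further on $\Omega$, on all $T_b$ with $b\ne l$, and on the entries of $v$ outside $J_l$. As $T_l$ ranges over $J_l$, we obtain $m$ fixed polynomials $\pi_T$ and $m$ independent uniform signs $2v_{T_l}-1$. The point $\xi$ may depend on these signs, but it does not depend on $T_l$, because $y_l=0$. Averaging over $T_l$ first and applying Lemma 3.2 gives

$$|\mu(y'+e_l)-\mu(y')|\le2\beta .$$

At most $k-1$ such steps lead from $y$ to $e$, so $\mu(e)\le(2k-1)\beta$.

Now condition on $v_T=e$. By the left inequality in (5), the probability that $T$ is good and $\Gamma^1_T(v),\Gamma^2_T(v)$ violate (2) for our quadruple is at most $\mu(e)+\beta\le2k\beta$. Summing over $\mathcal C$ gives at most $2^{k+2}k\beta=\delta/4$. Under this conditioning $T$ is still uniform on $J$, so it is good with probability at least $\delta/2$. The required pair $(T,v)$ therefore exists. □

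## 4 Lower Bounds for General Instances

We now show that an instance missed by (1) is missed, in almost every position, by every valid test of order $o(n^2)$.

The *copy* of $M_0\in S^k$ at $T\in\mathcal T$ is the matrix $M\in S^n$ with $u^\top Mu=u_T^\top M_0u_T$ for all $u\in\mathbb R^n$. For $\phi:\{0,1\}^k\to[0,\infty)$ with $\phi(0)=0$, define the *defect*

$$\theta(\phi)=\inf\big\{\varepsilon\ge0:\ \exists\,\Gamma\in S_+^k\ \text{ with }\ |\phi(y)-y^\top\Gamma y|\le\varepsilon\,y^\top\Gamma y\ \text{ for all } y\in\{0,1\}^k\big\}.$$

Taking $\Gamma$ to be a large multiple of the identity shows that $\theta(\phi)\le1$. A symmetric matrix is determined linearly by the values of its form on $\{0,1\}^k$. Hence $\theta(\phi)=0$ exactly when $\phi(y)=y^\top\Gamma y$ for some $\Gamma\succeq0$. For $M_0\in\mathcal O_k$, let $\theta(M_0)$ be the defect of $y\mapsto y^\top M_0y$. It is positive exactly when (1) fails.

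**Theorem 4.1.** *For each $k\ge2$ and $\delta\in(0,1]$ there is $c'>0$ with the following property. Let $M_0\in\mathcal O_k$ fail to be positive semidefinite. Then every valid test that accepts the copy of $M_0$ at $T$ for at least a fraction $\delta$ of the tuples $T\in\mathcal T$ has order*

$$N\ge c'\big(n^{3/2}+\theta(M_0)^2n^2\big).$$

*Proof.* Put $\phi(y)=y^\top M_0y$ and $\varepsilon=\theta(M_0)/2$. Let $\mathcal F$ be the set of tuples whose copy is accepted. Lemma 2.1(i) gives matrices of order $N+1$ with $P_T\cdot Y_v=\phi(v_T)$ for $T\in\mathcal F$. Take $P_T^1=P_T^2=P_T$, and use the quadruples $(y,1,0,\phi(y))$ and $(y,-1,0,-\phi(y))$ for $y\ne0$.

If $N+1\le c(k,\delta)(n^{3/2}+\varepsilon^2n^2)$, Proposition 3.1 yields $\Gamma\succeq0$ with

$$(1-\varepsilon)\,y^\top\Gamma y\le\phi(y)\le(1+\varepsilon)\,y^\top\Gamma y\qquad\text{for all } y .$$

This contradicts the choice of $\varepsilon$. So we may take $c'=c(k,\delta)/8$. □

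The conclusion can be made uniform over all instances on a given tuple.

**Corollary 4.1.** *For each $k\ge2$ and $\delta\in(0,1]$ there is $c''>0$ such that every valid test of order at most $c''n^2$ has the following property. For all but a fraction $\delta$ of the tuples $T$, every $M_0\in S^k$ whose copy at $T$ is accepted satisfies $\lambda_{\min}(M_0)\ge-\delta\|M_0\|$.*

*Proof.* Suppose not, and choose a violating matrix $M_T\in S^k$ for each exceptional $T$. Rescale $M_T$ and its factor from Lemma 2.1(i) so that $\|M_T\|=1$. Put $\varepsilon=\delta/(6k^2)$. By compactness of the unit sphere, there is a subfamily $\mathcal F$, of density bounded below in terms of $k$ and $\delta$, on which all $M_T$ lie within distance $\varepsilon$ of one member $M_0$.

Apply Proposition 3.1 with the quadruples $(y,\pm1,0,\pm y^\top M_0y+k\varepsilon)$. For small $c''$ it gives $\Gamma\succeq0$ with

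$$|y^\top(\Gamma-M_0)y|\le k\varepsilon+\varepsilon\,y^\top\Gamma y\qquad\text{for all } y .$$

This implies $y^\top\Gamma y\le3k$, so the left side is at most $4k\varepsilon$. Taking $y=e_i$ and $y=e_i+e_j$ bounds every entry of $\Gamma-M_0$ by $6k\varepsilon$ in absolute value. Thus $\lambda_{\min}(M_0)\ge-6k^2\varepsilon=-\delta$, a contradiction. □

The *positive semidefinite rank* of a nonnegative matrix is the least $N$ for which its entries can be written as $P_i\cdot Y_j$ with $P_i,Y_j\in S^N_+$. The *pattern matrix* of $\phi$ in [9] has entries $\phi(v_T)$, for increasing tuples $T$ and $v\in\{0,1\}^n$.

**Corollary 4.2.** *Fix $\phi:\{0,1\}^k\to[0,\infty)$ that has a zero and is not a sum of squares of affine functions. Its pattern matrix has positive semidefinite rank $\Omega(n^2)$. If $\phi$ is a sum of squares of quadratic functions, this rank is $\Theta(n^2)$.*

*Proof.* The hypotheses force $k\ge2$. Keep only the tuples in a product of $k$ consecutive blocks of $\lfloor n/k\rfloor$ indices. They have density at least $(2k)^{-k}$ in $\mathcal T$. By complementing the variables in some blocks, we may assume that $\phi(0)=0$. Then $\theta(\phi)>0$, and we apply Proposition 3.1 as in the proof of Theorem 4.1. For the upper bound, use Gram matrices in the monomials of degree at most two. □

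**Example 4.1.** For $\gamma\ge1$, consider

$$\min\ -2x_1x_2+\tfrac2\gamma(x_2-x_1)\quad\text{s.t.}\quad x\in\{-1,1\}^2 .$$

The point $\bar x=e$ is a global minimizer, and

$$M_0=\begin{pmatrix}1+1/\gamma&-1\\-1&1-1/\gamma\end{pmatrix},\qquad\det M_0=-\gamma^{-2}<0 .$$

So (1) fails. In the definition of the defect with $\varepsilon<1$, the choice $y=e$ forces $\Gamma e=0$, and hence $\Gamma_{11}=\Gamma_{22}=g$. The inequalities $|1\pm1/\gamma-g|\le\varepsilon g$ then force $\varepsilon\ge1/\gamma$, and $g=1$ attains this value. Thus $\theta(M_0)=1/\gamma$.

The next section shows that both terms of Theorem 4.1 are sharp for this family.

## 5 The Optimal Order for Z-Matrix Classes

Throughout this section $\bar x=e$, which is a global minimizer of every problem in Li's class. For a Z-matrix $A$, put $w_{ij}=-A_{ij}\ge0$. Then

$$M=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top-\operatorname{diag}a .$$

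For $1\le\gamma<\infty$, let $\mathcal Z_\gamma$ be the set of Z-matrix instances for which $e$ minimizes $x^\top Ax+2\gamma a^\top x$ over $\{-1,1\}^n$. Equivalently,

$$\gamma\sum_{i\in I}a_i\le\sum_{i\in I,\ j\notin I}w_{ij}\qquad\text{for all } I\subseteq\{1,\dots,n\}. \tag{6}$$

These cones decrease as $\gamma$ grows. The largest, $\mathcal Z_1$, consists of all Z-matrices in $\mathcal O_n$. Their intersection is exactly Li's class, in which $A$ is a Z-matrix and $a\le0$. On that intersection, the test (1) of order $n$ suffices.

For $i\ne j$, the copy of Example 4.1 at $(i,j)$ is

$$Z^{ij}=(e_i-e_j)(e_i-e_j)^\top+\gamma^{-1}(E_i-E_j)\in\mathcal Z_\gamma .$$

**Lemma 5.1.** *For every $M\in\mathcal Z_\gamma$ there are $z_{ij}\ge0$, $i\ne j$, such that $M-\sum_{i\ne j}z_{ij}Z^{ij}$ is a nonnegative diagonal matrix.*

*Proof.* By Gale's theorem on feasible flows [17], (6) is equivalent to the existence of numbers $\varphi_{ij}=-\varphi_{ji}$ with $|\varphi_{ij}|\le w_{ij}$ and $\sum_j\varphi_{ij}\ge\gamma a_i$ for all $i$. Take $z_{ij}=(w_{ij}-\varphi_{ij})/2$. The difference is then diagonal, with entries $\gamma^{-1}\sum_j\varphi_{ij}-a_i\ge0$. □

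We replace the $n(n-1)$ inequalities $z_{ij}\ge0$ by a single matrix inequality. Put

$$t=\min\{\lfloor\gamma^2\rfloor,\lceil\sqrt n\,\rceil\},\qquad q=\lceil n/t\rceil .$$

Place the indices $1,\dots,n$ in distinct cells of a $t\times q$ array. If $i$ lies in row $\rho$ and column $\chi$, put $b_i=e_\rho+e_{t+\chi}\in\mathbb R^{t+q}$. Our test asks for real multipliers $z_{ij}$, $i\ne j$, such that

$$M-\sum_{i\ne j}z_{ij}Z^{ij}\succeq0,\qquad \sum_{i\ne j}z_{ij}\,(e_i-e_j)(e_i-e_j)^\top\otimes b_ib_i^\top\succeq0. \tag{7}$$

Setting $z=0$ recovers (1). The validity proof uses the standard fact that a sign matrix with $t$ rows has factorization norm at most $\sqrt t$ (see [18]).

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following hold for all $n\ge2$ and $1\le\gamma<\infty$.*

(i) *The test (7) is valid, accepts all of $\mathcal Z_\gamma$, and has order at most $5(n^{3/2}+n^2/\gamma^2)$.*

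(ii) *Every Z-valid test that accepts all of $\mathcal Z_\gamma$, or merely its interior, has order at least $c_0(n^{3/2}+n^2/\gamma^2)$.*

*Proof.* (i) Lemma 5.1 shows that $\mathcal Z_\gamma$ is accepted. Since $\lfloor\gamma^2\rfloor\ge\gamma^2/2$, the order is

$$n(1+t+q)\le2n^{3/2}+2n^2/\gamma^2+3n\le5(n^{3/2}+n^2/\gamma^2).$$

To prove validity, fix $v\in\{0,1\}^n$. Let $D$ be the $t\times q$ matrix with entry $(2v_i-1)/\gamma$ in the cell of $i$, and with zeros in the unused cells. Its columns have squared norm at most $t/\gamma^2\le1$. So there is a nonnegative diagonal matrix $\Lambda$ for which

$$B=\begin{pmatrix}I&D\\D^\top&D^\top D+\Lambda\end{pmatrix}\succeq0$$

has unit diagonal. Then $b_i^\top Bb_i=2+2(2v_i-1)/\gamma$, and therefore

$$v^\top Z^{ij}v=(v_i-v_j)^2\Big(1+\frac{2v_i-1}{\gamma}\Big)=\frac12\Big[(e_i-e_j)(e_i-e_j)^\top\otimes b_ib_i^\top\Big]\cdot\big[vv^\top\otimes B\big].$$

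The second inequality of (7) now gives $\sum_{i\ne j} z_{ij}\,v^\top Z^{ij}v\ge0$. The first then gives $v^\top Mv\ge0$.

(ii) The convex cone $\mathcal Z_\gamma$ has nonempty interior, so each $Z^{ij}$ is a limit of accepted Z-matrices. Apply Lemma 2.1(ii), writing $\lambda_{ji}=\lambda_{ij}$. For $T=(i,j)$, let $P_T^1$ and $P_T^2$ be the factors of $Z^{ij}$ and $Z^{ji}$. With $\eta=1/\gamma$,

$$h_T^{1}(v)=(v_i-v_j)^2+\eta(v_i-v_j)-\lambda_{ij}(v),\qquad h_T^{2}(v)=(v_i-v_j)^2-\eta(v_i-v_j)-\lambda_{ij}(v).$$

Both quantities are nonnegative and $\lambda_{ij}(v)\ge0$, so both vanish when $v_i=v_j$. Hence (a) of Proposition 3.1 holds, and (b) holds for the quadruples

$$\big((1,1),1,1,0\big),\quad\big((1,0),1,1,2\big),\quad\big((1,0),-1,1,-2\eta\big),\quad\big((0,1),1,-1,-2\eta\big).$$

Put $\varepsilon=\eta/4$, and suppose that the order $N$ satisfies $N+1\le c(2,1)(n^{3/2}+\varepsilon^2n^2)$. We obtain $\Gamma^1,\Gamma^2\in S_+^2$ satisfying (2).

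The first quadruple forces $\Gamma^\sigma e=0$, so that $\Gamma^\sigma_{11}=\Gamma^\sigma_{22}=:g^\sigma$. The second gives

$$g^1+g^2\le\frac{2}{1-\varepsilon}\le\frac83 .$$

Adding the inequalities for the last two gives $-2\varepsilon(g^1+g^2)\le-4\eta$, that is, $g^1+g^2\ge8$. This contradiction proves (ii) with $c_0=c(2,1)/32$. □

The lower bound is not caused by ties, since $e$ is the unique minimizer throughout the interior of $\mathcal Z_\gamma$. Nor is it caused by the cost of checking the signs of $A$, since a Z-valid test may behave arbitrarily on other matrices.

The optimal order thus has three regimes, up to absolute constants.

| Range of $\gamma$ | Least order of a valid test accepting the class |
|---|---|
| $1\le\gamma\le n^{1/4}$ | $n^2/\gamma^2$ |
| $n^{1/4}\le\gamma<\infty$ | $n^{3/2}$ |
| $\gamma=\infty$ (Li's class) | at most $n$ |

For $\gamma>1$, the matrix with entries $v^\top Z^{ij}v$ has the same zeros as the matrix with entries $(v_i-v_j)^2$, and it converges to that matrix as $\gamma\to\infty$. The latter has positive semidefinite rank at most $n$. So the bound $n^{3/2}$ cannot follow from the zero pattern alone, or from any lower bound that is continuous in the entries.

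## 6 Conclusion

Among linear matrix inequalities, condition (1) is expensive to improve. Certifying the copies of any one fixed instance that it misses raises the order from $n$ to $\Omega(n^2)$. Enlarging Li's Z-matrix class to $\mathcal Z_\gamma$, for finite $\gamma$, requires order $\Theta(n^{3/2}+n^2/\gamma^2)$, and the explicit condition (7) achieves this.

Several questions remain open. We have not determined the leading constants in Theorem 5.1, or the correct dependence on $k$ in Theorem 4.1. Proposition 3.1 relies on the zero that every optimality condition has at $\bar x$, so Corollary 4.2 does not cover strictly positive functions. Finally, our results concern $(QP_b)$, and it would be of interest to find the optimal order for the linearly constrained problems of [3, Section 5].
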